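\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\R{{\mathbb{R}}}
\def\P{{\Pr}}
\def\E{{\mathbb{E}}}
\newcommand{\Os}{{\cal O}}
\newcommand{\Is}{{\cal I}}
\newcommand{\Qs}{{\cal Q}}
\newcommand{\Fs}{{\cal F}}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf Instrumental variable estimation with discrete regressors and outcome-dependent right censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the linear model with a right censored outcome, endogenous regressors taking $J$ values, and an instrument that takes $L$ values and is independent of the error term. The probability of being uncensored may be any function of the outcome and the regressors, provided that it does not also depend on the instrument. Neither independent censoring nor sufficient follow-up is assumed. Under smoothness, relevance and support conditions, the slope coefficients are generically identified when $L>J$. They are not identified when $L\le J$, follow-up is limited and censoring operates from the start. Under our identification condition, which requires genuine endogeneity, we construct a $\sqrt n$-consistent and asymptotically normal estimator. It needs no smoothness of the censoring probability. With limited follow-up and further regularity conditions, it attains the semiparametric efficiency bound.
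\end{abstract}

\section{Introduction}

\cite{B21} adapts two-stage least squares (2SLS) to a right censored outcome by giving Kaplan--Meier weights to both stages. The method rests on two assumptions: censoring is independent of the other variables, and the study is long enough to observe the longest durations. Both are doubtful in applications. Job seekers with poor prospects may be the first to leave a survey, and some unemployment spells outlast any study. Moreover, independence cannot be checked from the censored durations alone \citep{T75}. This raises the question of whether the instrument, which is there to deal with endogeneity, can deal with censoring as well.

This paper shows that one overidentifying instrument can replace both assumptions. We consider regressors with $J$ possible values and an instrument with $L$ possible values that is independent of the error term. The only substantive restriction on censoring is that the instrument does not predict who is censored, given the outcome and the regressors. The regression of the instrument \emph{on} the outcome and the regressors is then unaffected by censoring, and exogeneity of the instrument imposes a rank restriction on this regression. For smooth and relevant first stages, we obtain the following results.
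\begin{itemize}
\item Under support conditions, the rank restriction identifies the slopes within a given compact set for almost every first stage if $L>J$. When follow-up is limited and censoring operates from the start, the restriction describes the identified set exactly near the true value, and identification fails if $L\le J$.
\item If, in addition to identification, the slopes are not all zero and the probability of being uncensored depends on the outcome only and tends to one for short durations, then this probability is identified too. So is the distribution of the outcome during follow-up.
\item Under our identification condition, a grid search followed by two stages of least squares gives an asymptotically normal estimator. The censoring probability may be discontinuous and may vanish on an unknown set. With limited follow-up and regularity conditions, the estimator is semiparametrically efficient.
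\end{itemize}
These results have a price. \cite{B21} allows continuous regressors and only needs the instrument to be uncorrelated with the error term. Our method also draws its information from endogeneity, and yields nothing when the regressors are exogenous.

Most instrumental variable methods for durations require censoring to be independent, possibly given covariates \citep{B21,BFV22}, or require the censoring time to be always observed \citep{RT91}. Under dependent censoring, \cite{CBV24,CBV25} obtain point identification from Gaussian errors or a parametric copula, and \cite{KT09} from a support condition under which some units cannot be censored. \cite{BCFF20} and \cite{WBV25} derive bounds. With exogenous regressors, \cite{LL13} and \cite{SLW26} exploit continuous variation in the regressors, and \cite{Te26} uses an Archimedean copula. Our exclusion restriction comes from the missing data literature. \cite{DH10} combines it with a positive probability of observation and a completeness condition. The first fails under limited follow-up, and the second fails for a discrete instrument and a continuous outcome. \cite{CDGZ15} use parametric outcome distributions, and \cite{ZDY26} classify the missingness mechanisms that identify the complier average effect. Finally, regressing on the outcome is the idea of inverse regression \citep{L91}, and \cite{KP22} and \cite{HX23} compare complier groups to study rank similarity in complete data. To our knowledge, the order condition, the estimator and the efficiency bound below are new.

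\section{The model}

\subsection{Assumptions}
The outcome $T$, typically a log-duration, satisfies
\begin{equation}\label{model}
T=X^\top\beta_0+U.
\end{equation}
The support of $X$ is $\{x_1,\dots,x_J\}\subset\R^K$, and the vectors $x_j-x_1$ span $\R^K$. The intercept is absorbed in $U$. The instrument has $L\ge2$ support points and is coded as a vector $Z$ of $L-1$ dummies, with mean $p$ and variance $\Sigma$. A richer instrument can be grouped into $L$ cells. We observe $(Y,\delta,X,Z)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $C$ is the censoring time.

\begin{Assumption}\label{IV} We have:
\begin{itemize}
\item[(i)] $U$ has a density $f$ and is independent of $Z$;
\item[(ii)] $\P(\delta=1|T,X,Z)=\pi(T,X)$ for some unknown function $\pi$.
\end{itemize}
\end{Assumption}
Condition (ii) holds if $C$ is independent of $(T,X,Z)$. More generally, it holds if $C$ is any function of $U$, $X$ and an independent noise. It weakens one of the two censoring conditions of \cite{S93} and drops the other, which is the independence of $T$ and $C$. It can fail if censoring depends on unobserved determinants of $X$ other than $U$.

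Let $q_j(u,z)=\P(X=x_j|U=u,Z=z)$, which we call the first stage, and
\begin{align*}
q_j(u)&=\P(X=x_j|U=u),\qquad r_j(u)=\E[Z-p|U=u,X=x_j],\\
\lambda_j(u)&=f(u)q_j(u)\pi(u+x_j^\top\beta_0,x_j).
\end{align*}
Thus, $\lambda_j$ is the subdensity of $U$ on $\{\delta=1,X=x_j\}$. We denote by $\Delta(u)$ the matrix with columns $r_j(u)-r_1(u)$, $j=2,\dots,J$.

\begin{Assumption}\label{FS} We have:
\begin{itemize}
\item[(i)] $f$ is bounded;
\item[(ii)] the functions $q_j(\cdot,z)$ are bounded away from zero and have bounded first and second derivatives on $\R$;
\item[(iii)] the $\min(J,L)-1$ singular values of $\Delta(u)$ are bounded away from zero.
\end{itemize}
\end{Assumption}
Condition (iii) says that the instrument is relevant at every level of the error term. None of these conditions involves $\pi$.

\subsection{Identification}
For $b\in\R^K$, write $s_j=s_j(b)=x_j^\top(b-\beta_0)$ and define
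$$\Os(b)=\Big\{u:\ \min_j\lambda_j(u+s_j)>0\Big\},\qquad R(u,b)=\big[r_1(u+s_1),\dots,r_J(u+s_J)\big].$$
On $\{\delta=1,X=x_j\}$, the residual $Y-X^\top b$ has subdensity $\lambda_j(u+s_j)$, and Assumption \ref{IV} (ii) gives
$$\E[Z-p\,|\,Y-X^\top b=u,\ \delta=1,\ X=x_j]=r_j(u+s_j).$$
Hence, the data reveal the set $\Os(b)$ and the matrix $R(\cdot,b)$ on this set. By Assumption \ref{IV} (i),
\begin{equation}\label{key}
\sum_{j=1}^Jq_j(u)r_j(u)=\E[Z-p|U=u]=0.
\end{equation}
Censoring hides the coefficients $q_j(u)$, but not the fact that the columns are linearly dependent. Therefore, $b=\beta_0$ satisfies
\begin{equation}\label{rank}
\rank R(u,b)<J\quad\text{for almost every }u\in\Os(b).
\end{equation}

The identified set consists of all $b$ for which some model satisfying \eqref{model} with slope $b$ and Assumption \ref{IV} generates the distribution of the observables. The next assumption is used only to show that \eqref{rank} cannot be improved.

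\begin{Assumption}\label{heavy} For some $\tau\in\R$ and $\epsilon>0$:
\begin{itemize}
\item[(i)] $C\le\tau$;
\item[(ii)] $f>0$ and $\log f$ is Lipschitz on every half-line $(-\infty,a]$;
\item[(iii)] $\P(C<t<T|X,Z)\ge\epsilon\P(T\le t|X,Z)$ for all $t\le\tau$.
\end{itemize}
\end{Assumption}
Condition (iii) says that censoring operates from the start, so that the bounds of \cite{P76} do not merge in the left tail.

\begin{Theorem}\label{sharp} Let Assumption \ref{IV} hold.
\begin{itemize}
\item[(i)] Every $b$ in the identified set satisfies \eqref{rank}.
\item[(ii)] Under Assumptions \ref{FS} and \ref{heavy}, there is a neighborhood of $\beta_0$ in which every $b$ satisfying \eqref{rank} belongs to the identified set. In particular, $\beta_0$ is not identified if $L\le J$, or if $q_j(u,z)$ does not depend on $u$.
\end{itemize}
\end{Theorem}

We turn to the case $L>J$. Dots denote derivatives in $u$, and we set $D(u)=\sum_jq_j(u)\dot r_j(u)x_j^\top$. Let $B$ be a known compact set with $\beta_0$ in its interior.

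\begin{Assumption}\label{ID} We have $L>J$, and:
\begin{itemize}
\item[(i)] no $b\in B\setminus\{\beta_0\}$ satisfies \eqref{rank};
\item[(ii)] for every $v\neq0$, the vector $D(u)v$ is outside the column space of $\Delta(u)$ for all $u$ in a subset of $\Os(\beta_0)$ of positive measure.
\end{itemize}
\end{Assumption}
By Theorem \ref{sharp}, condition (i) identifies $\beta_0$ in $B$. Condition (ii) is its local counterpart. Section \ref{example} gives primitive conditions for a binary treatment. In general, a single extra value of the instrument is almost always enough.

\begin{Theorem}\label{generic} Let Assumptions \ref{IV} and \ref{FS} hold with $L>J$ and $f>0$. Suppose that, for some $\tau$, $\pi(t,x_j)>0$ for all $j$ and $t<\tau$. There is a finite-dimensional linear space of smooth functions $P=(P_j(u,z))_j$ such that, for Lebesgue almost every $P$ near zero, Assumptions \ref{FS} and \ref{ID} hold when the first stage is replaced by $q_j(u,z)+P_j(u,z)$.
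\end{Theorem}

The inverse probability weights themselves can also be recovered.

\begin{Theorem}\label{weights} Let Assumptions \ref{IV}, \ref{FS} and \ref{ID} hold with $f>0$ and $\beta_0\ne0$. Suppose it is known that $\pi(t,x)=\pi(t)$ and that $\pi(t)\to1$ as $t\to-\infty$. If $\pi>0$ on $(-\infty,\tau)$, where $\tau\le\infty$, then $\pi$ is identified almost everywhere on this set, and the distribution of $(T,X,Z)$ is identified on $\{T<\tau\}$.
\end{Theorem}
Under independent censoring, $\pi$ is the limit of the Kaplan--Meier estimator of the survival function of $C$. Theorem \ref{weights} obtains $\pi$ without independence, so comparing the two provides a check on Kaplan--Meier weighting.

\section{Estimation procedure}

\subsection{A preliminary estimator}
Let $\{Y_i,\delta_i,X_i,Z_i\}_{i=1}^n$ be i.i.d.\ copies of the observables, and let $\bar Z$ and $\widehat\Sigma$ be the sample mean and variance of $Z$. We cut the real line into bins $[kh,(k+1)h)$, $k\in\mathbb Z$, with $h=n^{-2/3}$. Given $b$, cell $(j,k)$ consists of the uncensored observations with $X_i=x_j$ whose residual $Y_i-X_i^\top b$ lies in bin $k$.

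Let $\widehat G_k(b)$ be the matrix whose $j$th column is the sum of $(Z_i-\bar Z)/(nh)$ over cell $(j,k)$. For an $(L-1)\times J$ matrix $A$, let $\omega(A)$ be the vector of its $J\times J$ minors. Following the idea of \cite{DL04}, we cumulate the restriction \eqref{rank} and define
$$\widehat M(y,b)=h\sum_{k:\,kh\le y}\omega(\widehat G_k(b)),\qquad
\widetilde\beta\in\argmin_{b\in B\cap n^{-1/2}\mathbb Z^K}\int\|\widehat M(y,b)\|^2d\Phi(y),$$
where $\Phi$ is the standard normal distribution function. Minors are linear in each column, and different columns use different cells. This allows bins much narrower than $n^{-1/2}$, which is why $\pi$ need not be smooth.

\subsection{Two stages of least squares}
Form the cells with $b=\widetilde\beta$. Let $N_{jk}$ be the size of cell $(j,k)$ and $\bar Z_{jk}$ the mean of $Z_i$ in it. With $H=n^{-3/10}$, we attach two groups to this cell. They consist of the uncensored observations with $X_i=x_j$ and residual in $[kh-H,kh)$ and in $[kh-3H,kh-2H)$, respectively. The means of $(Y_i,Z_i)$ in these groups are $(Y'_{jk},Z'_{jk})$ and $(Y''_{jk},Z''_{jk})$.

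Bin $k$ is retained if, for every $j$, $N_{jk}\ge1$ and both groups have at least $n^{2/3}$ members. In the rest of this section, $k$ runs over retained bins. We set
$$\widehat r_{jk}=Z'_{jk}-\bar Z,\qquad \widehat d_{jk}=\frac{Z'_{jk}-Z''_{jk}}{Y'_{jk}-Y''_{jk}},\qquad \widehat\Sigma_{jk}=\mathrm{diag}(Z'_{jk})-Z'_{jk}Z'^\top_{jk},$$
and let $\widehat\Delta_k$ have columns $\widehat r_{jk}-\widehat r_{1k}$, $j\ge2$.

The first least squares problem estimates the hidden coefficients in \eqref{key}:
$$(\widehat q_{1k},\dots,\widehat q_{Jk})=\argmin_{w_1+\dots+w_J=1}\Big\|\sum_jw_j\widehat r_{jk}\Big\|^2.$$
Within bin $k$, the ratios $\widehat q_{jk}/N_{jk}$ act as inverse probability of censoring weights. Define
$$\widehat e_k=\sum_j\widehat q_{jk}(\bar Z_{jk}-\bar Z),\qquad\widehat D_k=\sum_j\widehat q_{jk}\widehat d_{jk}x_j^\top,\qquad\widehat V_k=n\sum_j\frac{\widehat q_{jk}^2\widehat\Sigma_{jk}}{N_{jk}}.$$
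The second is a generalized least squares regression of $\widehat e_k$ on $\widehat D_k$, with $\widehat\Delta_k$ partialled out. Let
$$\Qs(V,\Delta)=V^{-1}-V^{-1}\Delta(\Delta^\top V^{-1}\Delta)^{-1}\Delta^\top V^{-1},\qquad\widehat Q_k=\Qs(\widehat V_k,\widehat\Delta_k),$$
$$\widehat\Gamma=\Big(\widehat\Sigma^{-1}-\sum_k\widehat Q_k\Big)^{-1}\sum_k\widehat Q_k\widehat D_k,\qquad\widehat\Is=\sum_k(\widehat D_k+\widehat\Gamma)^\top\widehat Q_k\widehat D_k.$$
The matrix $\widehat\Gamma$ accounts for the correlation between bins caused by $\bar Z$. The estimator is
\begin{equation}\label{est}
\widehat\beta=\widetilde\beta-\widehat\Is^{-1}\sum_k(\widehat D_k+\widehat\Gamma)^\top\widehat Q_k\widehat e_k,
\end{equation}
with $\widehat\beta=\widetilde\beta$ if one of the inverses does not exist.

\section{Asymptotic properties}

\subsection{Consistency}
The preliminary estimator already converges at the parametric rate.
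\begin{Theorem}\label{const} Under Assumptions \ref{IV}, \ref{FS} and \ref{ID}, $\widetilde\beta-\beta_0=O_P(n^{-1/2})$.
\end{Theorem}

\subsection{Asymptotic normality}
Let $\Sigma_j(u)=\Var(Z|U=u,X=x_j)$. For $u\in\Os(\beta_0)$, define
$$V(u)=\sum_j\frac{q_j(u)^2\Sigma_j(u)}{\lambda_j(u)},\qquad Q(u)=\Qs(V(u),\Delta(u)),$$
and set $Q(u)=0$ elsewhere. With integrals taken in $u$, let
$$\Gamma=\Big(\Sigma^{-1}-\int Q\Big)^{-1}\int QD,\qquad m_*=Q(D+\Gamma),\qquad\Is=\int m_*^\top D.$$
For a function $m$ with $L-1$ rows, we write
$$\psi_m=\frac{\delta\,m(U)^\top(Z-p)}{f(U)\pi(T,X)}-\Big(\int m\Big)^\top(Z-p),$$
where the first term is zero if $\delta=0$. Finally, let $\bar\pi(u)=\max_j\pi(u+x_j^\top\beta_0,x_j)$.

\begin{Theorem}\label{AN} Let the assumptions of Theorem \ref{const} hold and $\E[\bar\pi(U)]<1$. Then $\Is$ is positive definite, $\widehat\Is\xrightarrow{\P}\Is$, and
$$\sqrt n(\widehat\beta-\beta_0)=-\frac1{\sqrt n}\sum_{i=1}^n\Is^{-1}\psi_{m_*,i}+o_P(1)\xrightarrow{d}\mathcal N(0,\Is^{-1}).$$
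\end{Theorem}
Standard errors can thus be read from $\widehat\Is^{-1}/n$. The condition on $\bar\pi$ only asks that, for some values of $U$, censoring be possible at every value of $X$.

\subsection{Efficiency}
We compute the efficiency bound when follow-up is limited.
\begin{Assumption}\label{eff} We have:
\begin{itemize}
\item[(i)] $f$ is positive and absolutely continuous, with $\int\dot f^2/f<\infty$;
\item[(ii)] $\pi<1$, and $C\le\tau$ for some $\tau\in\R$;
\item[(iii)] for each $(x,z)$, there is a measure $\mu_{xz}$ on $(-\infty,\tau]$ such that, for all $t$, the law of $C$ given $(T,X,Z,\delta)=(t,x,z,0)$ is equivalent to the restriction of $\mu_{xz}$ to $(-\infty,t)$.
\end{itemize}
\end{Assumption}
Condition (iii) lets the outcome change how likely the earlier censoring times are, but not which of them are possible.

\begin{Theorem}\label{EFF} Under Assumptions \ref{IV}, \ref{FS}, \ref{ID} and \ref{eff}, $\Is$ is the efficient information for $\beta_0$ in the model defined by \eqref{model} and Assumption \ref{IV}. The estimator $\widehat\beta$ is regular and semiparametrically efficient.
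\end{Theorem}

\section{An example}\label{example}
Consider a training program offered with three randomized levels of encouragement. In arm $\ell$, participation is $X=I(W\le\gamma_\ell)$, where $0<\gamma_1<\gamma_2<\gamma_3<1$ and $(U,W)$ is independent of the arm. There are two groups of compliers, with shares $k_\ell(u)=\P(\gamma_\ell<W\le\gamma_{\ell+1}|U=u)>0$, $\ell=1,2$. Let $\kappa=k_2/k_1$, and let $f_{x\ell}$ be the subdensity of $Y$ on $\{\delta=1,X=x\}$ in arm $\ell$. Wherever $f(t-x\beta_0)\pi(t,x)>0$, this factor cancels in
$$\frac{f_{x3}(t)-f_{x2}(t)}{f_{x2}(t)-f_{x1}(t)}=\kappa(t-x\beta_0),\qquad x=0,1.$$
The causal effect is therefore the horizontal distance between two observable curves.

To relate this to Section 2, take $(x_1,x_2)=(0,1)$ and let $Z$ indicate arms 2 and 3. Then $q_2r_2=-q_1r_1=k_1\Sigma(1,1+\kappa)^\top$, and \eqref{rank} reads $\kappa(u)=\kappa(u+b-\beta_0)$ on $\Os(b)$. Assumption \ref{ID} holds if $\dot\kappa$ never vanishes and each $\Os(b)$ has positive measure.

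For instance, let $e^U$ be unit exponential and let $F$ be the distribution function of $U$. Let $W$ have density $1+\theta(1-2F(u))(1-2w)$ on $[0,1]$ given $U=u$, where $|\theta|<1$. Then
$$k_\ell(u)=(\gamma_{\ell+1}-\gamma_\ell)\big[1+\theta(1-2F(u))(1-\gamma_\ell-\gamma_{\ell+1})\big],$$
so that $\dot\kappa$ never vanishes if $\theta\ne0$. Given $(T,X,Z)$, let $e^C$ have any density on $(0,e^\tau)$ that depends only on $(T,X)$ and is uniformly bounded away from zero. Assumptions \ref{IV}, \ref{FS} and \ref{eff} hold. So does Assumption \ref{heavy}, because on $t\le\tau$ the left side of (iii) is bounded below, and the right side above, by multiples of $e^t$. If $\theta\neq0$, $\widehat\beta$ is efficient. If $\theta=0$, or if one arm is removed, $\beta_0$ is not identified.

\section{Conclusion}
With discrete endogenous regressors and an independent instrument that is excluded from the censoring probability, one extra instrument value generically removes the need for independent censoring and sufficient follow-up, under the regularity conditions above. This gives a reason to include a third arm in encouragement designs. Our limit theory is pointwise, and we have not studied finite sample performance. The estimator should be expected to be imprecise when endogeneity is weak. Inference that is robust to this case, and the treatment of continuous controls, remain open.

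\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Preliminaries}
Let $a_j(u)=q_j(u)r_j(u)=\Cov(Z,q_j(u,Z))$, so that $\sum_ja_j=0$. The matrix $A(u,b)$ with columns $a_j(u+s_j)$ has the same rank as $R(u,b)$. Every function of $Z$ is affine, and is therefore constant if it is uncorrelated with $Z$.

Under Assumption \ref{FS}, $r_j$ has two bounded derivatives and the eigenvalues of $\Sigma_j$ are bounded away from zero. If $L>J$, \eqref{key} shows that the column space of $\Delta$ contains all the $r_j$ and has $r_1,\dots,r_{J-1}$ as a basis.

\subsection*{Proof of Theorem \ref{sharp}}
The derivation of \eqref{rank} uses only Assumption \ref{IV}, and \eqref{rank} depends only on $b$ and the distribution of the observables. This proves (i).

For (ii), let $b$ be close to $\beta_0$ and satisfy \eqref{rank}. We construct an observationally equivalent model with slope $b$.

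\emph{Step 1: the first stage.} We find probabilities $\widetilde q_j(u,z)$ such that
\begin{equation}\label{ratio}
\widetilde q_j(u,z)/q_j(u+s_j,z)=1+O(\|b-\beta_0\|)
\end{equation}
uniformly, and such that this ratio is free of $z$ whenever $\lambda_j(u+s_j)>0$.

For almost every $u\in\Os(b)$, $A(u,b)$ has rank at most $\min(J,L)-1$. By Assumption \ref{FS} and Weyl's inequality, it has that many singular values bounded away from zero. Since $A(u,b)\mathbf 1=O(\|b-\beta_0\|)$, the projection $v$ of $\mathbf 1=(1,\dots,1)^\top$ on its kernel satisfies $v-\mathbf 1=O(\|b-\beta_0\|)$. Set
$$\widetilde q_j(u,z)=v_jq_j(u+s_j,z)\Big/\sum_lv_lq_l(u+s_l,z).$$
The denominator is free of $z$ because $A(u,b)v=0$.

For $u\notin\Os(b)$, let $l$ be the first index with $\lambda_l(u+s_l)=0$. Set $\widetilde q_j(u,z)=q_j(u+s_j,z)$ for $j\ne l$, and let $\widetilde q_l$ be the remaining probability. Then \eqref{ratio} holds by Assumption \ref{FS} (ii).

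\emph{Step 2: the outcome.} Fix $u^*$ such that $u^*+x_j^\top b>\tau$ for all $j$ and all $b$ near $\beta_0$. Since $f>0$, we can fix $\eta\in(0,\epsilon/2)$ such that, for all $j$ and $z$,
$$(1+2\eta)\P(U\le u^*+1,X=x_j|Z=z)<\P(X=x_j|Z=z).$$
Given $Z=z$, the true subdensity of $T-X^\top b$ on $\{X=x_j\}$ is $g_j(u,z)=f(u+s_j)q_j(u+s_j,z)$. For $u\le u^*$, let $\widetilde g_j(u,z)=(1+\eta)f(u)\widetilde q_j(u,z)$. By \eqref{ratio} and Assumption \ref{heavy} (ii), for $b$ close enough to $\beta_0$,
\begin{equation}\label{sandwich}
g_j\le\widetilde g_j\le(1+2\eta)g_j\quad\text{on }u\le u^*.
\end{equation}
Hence, $c_j(z)=\P(X=x_j|Z=z)-\int_{-\infty}^{u^*}\widetilde g_j(u,z)du$ is positive, and $\sum_jc_j(z)$ is free of $z$. For $u>u^*$, let $\widetilde g_j(u,z)=c_j(z)e^{u^*-u}$.

Draw $(\widetilde U,X)$ from $\widetilde g$ given $Z$, and put $\widetilde T=X^\top b+\widetilde U$. The law of $(X,Z)$ is unchanged. Moreover, $\widetilde U$ is independent of $Z$, because $\sum_j\widetilde g_j(u,z)$ is free of $z$.

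\emph{Step 3: censoring.} Given $(\widetilde U,X,Z)=(u,x_j,z)$, let $\widetilde\delta=1$ with probability $\pi(u+x_j^\top b,x_j)g_j(u,z)/\widetilde g_j(u,z)$. This quantity vanishes for $u>u^*$, is at most one by \eqref{sandwich}, and is free of $z$ by Step 1. It reproduces the law of the uncensored observations. We give these the censoring time $\tau$.

Fix $(j,z)$. In the rest of this step, all probabilities are conditional on $X=x_j$ and $Z=z$. The laws of $C$ on $\{\delta=0\}$ and of $\widetilde T$ on $\{\widetilde\delta=0\}$ have the same mass. For $t\le\tau$, \eqref{sandwich} and Assumption \ref{heavy} (iii) give
\begin{align*}
\P(\widetilde T\le t,\widetilde\delta=0)&\le\P(T\le t,\delta=0)+2\eta\P(T\le t)\\
&<\P(T\le t,\delta=0)+\P(C<t<T)\le\P(C<t,\delta=0).
\end{align*}
Since also $C\le\tau$, the quantile coupling of these two laws yields a censoring time $\widetilde C<\widetilde T$ on $\{\widetilde\delta=0\}$ with the observed distribution. So $b$ is in the identified set.

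Finally, \eqref{rank} holds for every $b$ if $L\le J$, as $R$ then has fewer than $J$ rows. It also holds for every $b$ if the first stage is free of $u$, as $R$ is then constant. \hfill$\Box$

\subsection*{Proof of Theorem \ref{generic}}
Choose a bounded open interval ${\cal U}$ contained in $\Os(b)$ for all $b\in B$. Let $\chi$ be smooth, compactly supported, and equal to one on a neighborhood of all the sets ${\cal U}+s_j(B)$. We use the perturbations $P_j(u,z)=\chi(u)P^0_j(u,z)$, where the $P^0_j(\cdot,z)$ are polynomials of degree at most $J(K+1)$ with $\sum_jP_j^0=0$. Let $\vartheta\in\R^N$ be linear coordinates on this space.

Small perturbations preserve Assumption \ref{FS} and the sets $\Os(b)$. Where $\chi=1$, the perturbations add to $a_1,\dots,a_J$ arbitrary vector polynomials of degree at most $J(K+1)$ that sum to zero. Write $a_j^\vartheta$ and $A^\vartheta$ for the perturbed quantities.

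\emph{Condition (i).} Fix $b^*\in B\setminus\{\beta_0\}$. Choose $u_1,\dots,u_{K+1}\in{\cal U}$ such that the sets $\{u_i+s_j(b^*):j\le J\}$ are pairwise disjoint. The affine map
$$\vartheta\mapsto\big(A^\vartheta(u_1,b),\dots,A^\vartheta(u_{K+1},b)\big)$$
is onto at $b=b^*$. Indeed, the $s_j(b^*)$ are not all equal, so prescribing these matrices prescribes fewer than $J$ of the $a_j^\vartheta$ at any one point. We complete the values so that they sum to zero, and apply Lagrange interpolation.

We can therefore split the coordinates as $\vartheta=(\vartheta_1,\vartheta_2)$ so that, for $b$ near $b^*$, $\vartheta_1$ is a $C^1$ function of $b$, $\vartheta_2$ and the $K+1$ matrices. If such a $b\in B$ satisfies \eqref{rank}, all these matrices have rank below $J$, by continuity in $u$. As $L-1\ge J$, matrices of rank below $J$ form a finite union of manifolds of positive codimension. The corresponding $\vartheta$ thus lie in $C^1$ images of manifolds of dimension at most $K+N-(K+1)<N$, which are null sets. Countably many such neighborhoods cover $B\setminus\{\beta_0\}$.

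\emph{Condition (ii).} Take distinct $u_1,\dots,u_K\in{\cal U}$. Consider the $K$ linear forms in $v$ given by the determinant of the first $J$ rows of
$$\Big[a_1^\vartheta(u_i),\dots,a_{J-1}^\vartheta(u_i),\ \sum_j\dot a_j^\vartheta(u_i)x_j^\top v\Big],\qquad i=1,\dots,K.$$
The last column differs from $D(u_i)v$ by an element of the column space of $\Delta(u_i)$. By continuity in $u$, condition (ii) therefore holds if these forms are linearly independent.

Their determinant is a polynomial in $\vartheta$, so it suffices to show that it is not identically zero. Let $e_1,e_2,\dots$ denote standard basis vectors, and choose $c_{ij}$ with $\sum_jc_{ij}=0$ and $\sum_jc_{ij}x_j=e_i$. Hermite interpolation gives a $\vartheta$ with $a_j^\vartheta(u_i)=e_j$ for $j<J$ and $\dot a_j^\vartheta(u_i)=c_{ij}e_J$ for all $j$. For this $\vartheta$, the $i$th form is $v\mapsto v_i$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{weights}}
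The vector $\beta_0$ is identified by Theorem \ref{sharp} (i). On $\Os(\beta_0)$, $R(u,\beta_0)$ has rank $J-1$, so $(q_j(u))_j$ is identified as its only null vector with sum one. Hence, $\lambda_j(u)/q_j(u)=f(u)\pi(u+x_j^\top\beta_0)$ is identified there.

Let $j$ and $l$ be indices at which $x^\top\beta_0$ is largest and smallest, and put $d=(x_j-x_l)^\top\beta_0>0$. For $t<\tau$, the point $u=t-x_j^\top\beta_0$ lies in $\Os(\beta_0)$. This identifies $\pi(t)/\pi(t-d)$ for almost every $t<\tau$, and therefore
$$\pi(t)=\prod_{k\ge0}\frac{\pi(t-kd)}{\pi(t-(k+1)d)}.$$
Finally, for bounded $\varphi$, we have $\E[\varphi(T,X,Z)I(T<\tau)]=\E[\delta\varphi(Y,X,Z)I(Y<\tau)/\pi(Y)]$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{const}}
Let $\|\cdot\|_\Phi$ be the $L^2(d\Phi)$ norm, and define
$$\Lambda(u,b)=\prod_j\lambda_j(u+s_j),\qquad M(y,b)=\int_{-\infty}^y\Lambda(u,b)\,\omega(R(u,b))du.$$

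\emph{Step 1: the population criterion.} The $\lambda_j$ are bounded and integrable, and translation is continuous in $L^1$. Hence, $b\mapsto\Lambda(\cdot,b)$ is continuous in $L^1$. Replacing the last column of $R(u,b)$ by $\sum_jq_j(u)r_j(u+s_j)/q_J(u)$ leaves the minors unchanged. By \eqref{key}, uniformly in $u$,
$$\omega(R(u,b))=\frac{\omega\big([r_1(u),\dots,r_{J-1}(u),D(u)(b-\beta_0)]\big)}{q_J(u)}+O(\|b-\beta_0\|^2).$$
So $b\mapsto M(\cdot,b)$ is continuous, vanishes at $\beta_0$ and is differentiable there. By Assumption \ref{ID}, its derivative at $\beta_0$ is injective and it has no other zero in $B$. By compactness, there is $c>0$ such that $\|M(\cdot,b)\|_\Phi\ge4c\|b-\beta_0\|$ on $B$.

\emph{Step 2: removing $\bar Z$.} Let ${\cal E}_j$ be the event that every interval of length $h$ contains at most $2\nu$ uncensored $Y_i$ with $X_i=x_j$, where $\nu=\lceil2e\|f\|_\infty nh\rceil$. In a fixed partition into intervals of length $h$, the counts are binomial, with success probabilities $p_k\le\|f\|_\infty h$ whose sum is at most one. Hence,
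$$\P({\cal E}_j^c)\le\sum_k(enp_k/\nu)^\nu\le(en/\nu)2^{1-\nu}\to0.$$
On ${\cal E}=\bigcap_j{\cal E}_j$, the cell sizes are $O(nh)$ for all $b$, and their total is at most $n$. By multilinearity, replacing $\bar Z$ by $p$ changes $\widehat M$ by $O(\|\bar Z-p\|)=O_P(n^{-1/2})$, uniformly in $(y,b)$. We make this replacement in Steps 3 and 4.

\emph{Step 3: the mean.} Let $\bar G_k(b)=\E[\widehat G_k(b)|X_1,\dots,X_n]$, and define $\bar M$ like $\widehat M$, with $\bar G_k$ in place of $\widehat G_k$. For any $u$ in bin $k$, the $j$th column of $\bar G_k$ is
$$\rho_j\bar\lambda_{jk}\big(r_j(u+s_j)+O(h)\big).$$
Here, $\bar\lambda_{jk}$ is the average of $\lambda_j(\cdot+s_j)$ over the bin, and $\rho_j\xrightarrow{\P}1$ is the ratio of the sample frequency of $x_j$ to its probability. The $L^1$ distance between $\lambda_j(\cdot+s_j)$ and its bin averages is at most $2\sup_{|t|\le h}\|\lambda_j(\cdot+t)-\lambda_j\|_1=o(1)$. Since $\omega(R(u,b))=O(\|b-\beta_0\|)$, we obtain, uniformly in $(y,b)$,
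$$\bar M(y,b)=\Big(\prod_j\rho_j\Big)\big\{M(y,b)+o(1)\|b-\beta_0\|+O(h)\big\}.$$

\emph{Step 4: the fluctuations.} Telescoping over columns gives $\widehat M-\bar M=\sum_j\xi_j$. In $\xi_j$, the columns before $j$ come from $\widehat G_k$, column $j$ from $\widehat G_k-\bar G_k$, and the later ones from $\bar G_k$. Condition on $X_1,\dots,X_n$ and on the observations with $X_i\in\{x_1,\dots,x_{j-1}\}$. On $\bigcap_{l<j}{\cal E}_l$, $\xi_j(y,b)$ is then a sum of at most $n$ independent centered terms of size $O(1/n)$. The inequalities of Hoeffding and Jensen give
$$\sup_{b\in B}\E\big[\|\widehat M(\cdot,b)-\bar M(\cdot,b)\|_\Phi^{2K+2}I({\cal E})\big]=O(n^{-K-1}).$$
Let $t\ge1$ and consider the grid points $b$ with $\sqrt n\|b-\beta_0\|\ge t$. By Markov's inequality, the probability that ${\cal E}$ holds and $\|\widehat M(\cdot,b)-\bar M(\cdot,b)\|_\Phi>c\|b-\beta_0\|$ at one of them is at most a constant times
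$$\sum_b(\sqrt n\|b-\beta_0\|)^{-2K-2}=O(1/t).$$

Thus, with probability $1-O(1/t)-o(1)$, the square root of the original criterion exceeds $ct/\sqrt n-O_P(n^{-1/2})$ at all these points, where the last term does not depend on $t$. At the grid point closest to $\beta_0$, it is $O_P(n^{-1/2})$. Taking $t$ large concludes the proof. \hfill$\Box$

\subsection*{Proof of Theorem \ref{AN}}
\emph{Step 1: the limit variance.} We have $y^\top\Qs(V,\Delta)y=\max\{2m^\top y-m^\top Vm:\Delta^\top m=0\}$. If $\Delta^\top m=0$, then $m^\top r_j=0$ for all $j$, and the law of total variance gives $\sum_jq_jm^\top\Sigma_jm=m^\top\Sigma m$. Hence, $m^\top Vm\ge m^\top\Sigma m/(f\bar\pi)$, and $Q\preceq f\bar\pi\Sigma^{-1}$. It follows that $\Sigma^{-1}-\int Q$ is positive definite. By Assumption \ref{ID} (ii), so is
$$\Is=\int D^\top QD+\Gamma^\top\Big(\Sigma^{-1}-\int Q\Big)\Gamma.$$

Call an integrable $m$ admissible if $\Delta^\top m=0$, $m=0$ outside $\Os(\beta_0)$, and $\psi_m$ is square integrable. For such $m$,
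\begin{equation}\label{cond}
\E[\psi_m|U,X,Z]=\Big(\frac{m(U)}{f(U)}-\int m\Big)^\top(Z-p),
\end{equation}
so that $\E[\psi_m|Z]=0$. The function $m_*$ is admissible, because $\|Q\|=O(\min_j\lambda_j)$. We also have $QVm=m$ on $\Os(\beta_0)$ and $\Sigma\int m_*=\Gamma$. Therefore,
\begin{equation}\label{cov}
\E[\psi_{m_*}\psi_m^\top]=\int_{\Os(\beta_0)} m_*^\top Vm-\Big(\int m_*\Big)^\top\Sigma\int m=\int D^\top m.
\end{equation}
In particular, $\Var(\psi_{m_*})=\Is$.

It remains to prove the linear expansion and the consistency of $\widehat\Is$. We use Le Cam's discretization argument. By Theorem \ref{const}, with probability arbitrarily close to one, $\widetilde\beta$ is one of a bounded number of nonrandom points within $O(n^{-1/2})$ of $\beta_0$. By a union bound, we may replace it by an arbitrary nonrandom sequence $b_n=\beta_0+O(n^{-1/2})$.

\emph{Step 2: the local estimates.} Let $\Fs$ be generated by $(\delta_i,\delta_iY_i,\delta_iX_i)_{i\le n}$. It determines the cells, the groups and the retained bins. For an uncensored observation with $X_i=x_j$, put $\varepsilon_i=Z_i-p-r_j(U_i)$, and put $\varepsilon_i=0$ for a censored one. Given $\Fs$, the $\varepsilon_i$ are independent, centered and bounded.

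Call a retained bin good if the mean of the $\varepsilon_i$ in each of its $2J$ groups has norm at most $n^{-1/3}\log n$. At most $n$ bins are retained. By Hoeffding's inequality, with probability tending to one, all of them are good and $\|\bar Z-p\|\le H$. On this event, uniformly in $k$,
\begin{equation}\label{local}
\begin{gathered}
\|\widehat r_{jk}-r_j(kh)\|+\|\widehat\Sigma_{jk}-\Sigma_j(kh)\|+|\widehat q_{jk}-q_j(kh)|=O(H),\\
\|\widehat d_{jk}-\dot r_j(kh)\|=O(H+H^{-1}n^{-1/3}\log n)=o(1).
\end{gathered}
\end{equation}
The bound for $\widehat q_{jk}$ follows from \eqref{key} and $(\widehat q_{jk})_{j\ge2}=-(\widehat\Delta_k^\top\widehat\Delta_k)^{-1}\widehat\Delta_k^\top\widehat r_{1k}$. The bound for $\widehat d_{jk}$ follows from a Taylor expansion and $Y'_{jk}-Y''_{jk}\ge H$.

With $N_k=\min_jN_{jk}$, we have
\begin{equation}\label{scale}
\widehat Q_k=\frac{N_k}n\,\Qs\Big(\sum_j\frac{N_k}{N_{jk}}\widehat q_{jk}^2\widehat\Sigma_{jk},\ \widehat\Delta_k\Big).
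\end{equation}
The ratios $N_k/N_{jk}$ lie in $[0,1]$ and one of them equals one. The arguments of $\Qs$ thus stay in a compact subset of the open set on which $\Qs$ is smooth. In particular, $\sum_k\|\widehat Q_k\|=O(1)$.

\emph{Step 3: the weights.} Let $\widehat E_k=[\widehat D_k,\mathrm{Id}]$ and $E=[D,\mathrm{Id}]$, where $\mathrm{Id}$ is the identity matrix. For an observation $i$ in cell $(j,k)$, define
$$\widehat W_i=\frac{n\widehat q_{jk}}{N_{jk}}\widehat E_k^\top\widehat Q_k\widehat E_k,\qquad W_i=\Big(\frac{q_j}{\lambda_j}E^\top QE\Big)(U_i),$$
with $\widehat W_i=0$ if the bin is not retained. Both are zero for censored observations. Define $W_i^\circ$ like $\widehat W_i$, but with $p$ in place of $\bar Z$, and equal to zero unless the bin is good. By \eqref{scale}, $W_i$ and $W_i^\circ$ are uniformly bounded for large $n$, and $\max_i\|\widehat W_i-W_i^\circ\|=O_P(n^{-1/2})$. We claim that
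\begin{equation}\label{L2}
\E\|W_1^\circ-W_1\|^2\to0.
\end{equation}

Let ${\cal J}(u)$ be the bin containing $u$, or one of the two intervals attached to that bin, and write $s_j=s_j(b_n)$. For $\lambda\in L^1$, consider the function that maps $u$ to the average of $\lambda$ over ${\cal J}(u-s_j)+s_l$. Its $L^1$ norm is at most $2\|\lambda\|_1$. It converges to $\lambda$ in $L^1$ when $\lambda$ is continuous with compact support, and hence for every $\lambda\in L^1$.

Suppose that observation 1 falls in cell $(j,k)$. Given this observation, the numbers of other observations in cell $(l,k)$ and in its two groups are binomial. After division by $nh$ and $nH$, respectively, their variances are $O(1/(nh))$ and their means are $(n-1)/n$ times the above averages of $\lambda_l$ at $u=U_1$. As $f$ is bounded, these normalized counts converge in probability to $\lambda_l(U_1)$.

If $U_1\in\Os(\beta_0)$, the bin is retained and good with probability tending to one, since $nH/n^{2/3}\to\infty$. Then \eqref{local} and \eqref{scale} give $W_1^\circ\xrightarrow{\P}W_1$. Otherwise, $W_1=0$ and $\|W_1^\circ\|=O(N_k/N_{jk})\xrightarrow{\P}0$, because $\lambda_j(U_1)>0$ almost surely. Bounded convergence proves \eqref{L2}.

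Since $\sum_j\widehat q_{jk}=1$, we deduce that
$$\sum_k\widehat E_k^\top\widehat Q_k\widehat E_k=\frac1n\sum_i\widehat W_i\xrightarrow{\P}\E[W_1]=\int E^\top QE.$$
Hence, $\widehat\Gamma\xrightarrow{\P}\Gamma$, $\widehat\Is\xrightarrow{\P}\Is$ and $\sum_k\widehat Q_k(\widehat D_k+\widehat\Gamma)\xrightarrow{\P}\int m_*$.

\emph{Step 4: the noise.} Let $\varepsilon_i^+$ be $\varepsilon_i$ preceded by $K$ zeros. Given $\Fs$, $W_i^\circ-W_i$ depends only on the errors in earlier bins. The terms $(W_i^\circ-W_i)\varepsilon_i^+$ are therefore orthogonal, and by \eqref{L2} their sum is $o_P(\sqrt n)$.

Let $\bar\varepsilon_{jk}$ be the mean of the $\varepsilon_i$ in cell $(j,k)$. As $\widehat W_i-W_i^\circ$ is constant within cells,
$$\Big\|\sum_i(\widehat W_i-W_i^\circ)\varepsilon_i^+\Big\|\le O_P(n^{-1/2})\sum_{j,k}N_{jk}\|\bar\varepsilon_{jk}\|.$$
Given $\Fs$, the last sum has mean $O(\sum_{j,k}N_{jk}^{1/2})=O((nn_0)^{1/2})$, where $n_0$ is the number of nonempty cells. For any $a>0$, $n_0$ is at most $J(2a/h+2)$ plus the number of residuals outside $[-a,a]$. So $n_0=o_P(n)$, and the display is $o_P(\sqrt n)$.

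Multiplying by $[\mathrm{Id},\widehat\Gamma^\top]/n$ and using $Qr_j=0$, we get
\begin{equation}\label{noise}
\sum_k(\widehat D_k+\widehat\Gamma)^\top\widehat Q_k\sum_j\widehat q_{jk}\bar\varepsilon_{jk}=\frac1n\sum_i\frac{\delta_im_*(U_i)^\top(Z_i-p)}{f(U_i)\pi(T_i,X_i)}+o_P(n^{-1/2}).
\end{equation}

\emph{Step 5: the bias.} In cell $(j,k)$, we have $U_i=kh+s_j+O(h)$, and $h=o(n^{-1/2})$. By \eqref{local}, uniformly in $k$,
$$\widehat e_k=\sum_j\widehat q_{jk}r_j(kh)+\widehat D_k(b_n-\beta_0)+\sum_j\widehat q_{jk}\bar\varepsilon_{jk}-(\bar Z-p)+o_P(n^{-1/2}).$$
By \eqref{key}, the first term equals $\Delta(kh)w_k$, where $w_k=(\widehat q_{jk}-q_j(kh))_{j\ge2}$. Since $\widehat Q_k\widehat\Delta_k=0$,
$$\sum_k\|\widehat Q_k\Delta(kh)w_k\|=\sum_k\|\widehat Q_k(\Delta(kh)-\widehat\Delta_k)w_k\|=O_P(H^2)=o_P(n^{-1/2}).$$
Together with \eqref{noise} and Step 3, this yields
$$\sum_k(\widehat D_k+\widehat\Gamma)^\top\widehat Q_k\widehat e_k=\widehat\Is(b_n-\beta_0)+\frac1n\sum_i\psi_{m_*,i}+o_P(n^{-1/2}).$$
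We conclude by \eqref{est} and the central limit theorem. \hfill$\Box$

\subsection*{Proof of Theorem \ref{EFF}}
We use three standard facts \citep[Lemmas 25.23, 25.25 and 25.34]{V98}. First, the scores of the observables are the conditional expectations of the scores of the latent variables. Second, the efficient score is the projection of the score for $\beta_0$ on the orthogonal complement of the nuisance scores. Third, if its variance is nonsingular, an estimator is regular and efficient when its influence function is the efficient score premultiplied by the inverse of that variance. Theorem \ref{AN} applies because $\pi<1$. It thus suffices to show that the efficient score is $-\psi_{m_*}$.

The latent distribution has five unrestricted factors: the laws of $Z$, of $U$, of $X$ given $(U,Z)$, of $\delta$ given $(T,X)$, and of $C$ given $(T,X,Z)$ and $\delta=0$. Multiply each by $1+t\zeta$, where $\zeta$ is a bounded, conditionally centered function of the variables in that factor, and move the slope to $\beta_0+tv$. By Assumptions \ref{FS} (ii) and \ref{eff} (i) and the continuity of translation in $L^2$, this path is differentiable in quadratic mean. Its score is the sum of the five functions $\zeta$ and of $v^\top S$, where
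$$S=-x_j\frac{\partial}{\partial u}\log\{f(u)q_j(u,Z)\}\Big|_{u=U}\quad\text{on }\{X=x_j\}.$$

Let $\psi$ be a centered, square integrable function of the observables that is orthogonal to all nuisance scores. We show that $\psi=\psi_m$ for an admissible $m$.

By the fifth factor, on $\{\delta=0\}$, $\psi$ is a function of $(C,X,Z)$ that is degenerate given $(T,X,Z)$. Taking $T>\tau$ and using Assumption \ref{eff} (iii), we find that $\psi=\psi_0(X,Z)$ on $\{\delta=0\}$.

By the third factor, $\E[\psi|U,X,Z]$ does not depend on $X$. For large $U$, every unit is censored and this expectation equals $\psi_0(X,Z)$. Hence, $\psi_0$ depends on $Z$ only, and we can write
$$\psi=\psi_0(Z)+\delta\,\phi(U,Z)/\pi(T,X),$$
where $\phi(U,Z)=\E[\psi|U,X,Z]-\psi_0(Z)$ vanishes for $U\notin\Os(\beta_0)$.

By the fourth factor,
$$0=\E[\psi(\delta-\pi(T,X))|U,X]=(1-\pi(T,X))\E[\phi(U,Z)|U,X].$$
Write $\phi(u,z)=\phi_0(u)+m(u)^\top(z-p)/f(u)$. As $\pi<1$, we get $\phi_0+m^\top r_j/f=0$ for all $j$. By \eqref{key}, $\phi_0=0$ and $\Delta^\top m=0$.

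By the first factor, $\E[\psi|Z]=0$, so that $\psi_0(Z)=-(\int m)^\top(Z-p)$. Thus, $\psi=\psi_m$ with $m$ admissible.

Conversely, let $m$ be admissible. Then $\psi_m$ is orthogonal to the scores of the first three factors by \eqref{cond}, to those of the fourth because $m^\top r_j=0$, and to those of the fifth because it does not involve $C$ on $\{\delta=0\}$.

Finally, by \eqref{cond},
$$\E[S\psi_m]=-\sum_jx_j\int\Big(\frac{m(u)}{f(u)}-\int m\Big)^\top\frac{d}{du}\{f(u)a_j(u)\}\,du=-\int D^\top m,$$
since the derivative of $fa_j$ integrates to zero, $m^\top a_j=0$ and $m^\top\dot a_j=q_jm^\top\dot r_j$. By \eqref{cov}, this equals $\E[-\psi_{m_*}\psi_m]$ for every admissible vector $m$. Hence, $-\psi_{m_*}$ is the efficient score, and its variance is $\Is$. \hfill$\Box$

\end{document}
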